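# Backward-Stable Sketches for Multi-Join Queries over Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketches estimate the size of a multi-join in one pass, with an error governed by the product of the self-join sizes of the relations. Relative to the squared answer, this product can grow exponentially with the number of joins, even on dense and perfectly regular data.

In this paper, we replace the product by the sensitivity of the answer to small changes in the data. We give a linear sketch that is *backward stable*: with high probability, its output is the exact answer on a database of real frequencies in which each relation has moved by at most an $\eta$ fraction of its $\ell_2$ norm. For $n$ joins and constant confidence, it uses $O(n^3/\eta^4)$ counters if the join graph is acyclic. In general it uses $(2n/\eta)^{O(\lambda)}$ counters, where $\lambda$ is the largest number of edge-disjoint paths between two relations. For bounded $\lambda$, relative error therefore costs space polynomial in $n$ and in a condition number $\chi$ of the data. Decoding takes polynomial time for acyclic queries and may take exponential time otherwise.

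We also prove three lower bounds. Around every nonnegative database with a nonempty join of $r$ relations, one-pass algorithms need $\Omega(\chi^2)$ bits for relative error $1/(10r)$. For linear sketches of real frequencies, some join graphs require an exponent linear in $\lambda$. For linear sketches of signed real frequencies, the exponent 4 cannot be lowered on long chains.

## 1. INTRODUCTION

A stream processor sees each tuple once and keeps a small synopsis of each relation. Dobra, Garofalakis, Gehrke, and Rastogi [8] showed that such synopses can answer COUNT and SUM queries with $n$ joins over $r$ relations. For an acyclic query with answer $Q$, relative error $\epsilon$ is guaranteed by

$$O\Big(4^n\cdot\frac{\prod_k \mathrm{SJ}_k}{Q^2}\cdot\frac1{\epsilon^2}\Big)$$

counters per relation, where $\mathrm{SJ}_k$ is the self-join size of the $k$th relation. They identified the rapid growth of this bound as the main obstacle, and proposed sketch partitioning to reduce it.

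The growth has two sources. The factor $4^n$ comes from the estimator. The ratio $\prod_k\mathrm{SJ}_k/Q^2$ comes from the data, and each additional relation can multiply it by a large factor. This paper asks when the second source can be removed.

**Prior Work.** Join sketches originate with Alon et al. [2, 3]. Hashing attribute values into buckets makes updates fast [5, 7]. Doing so for each attribute gives a multi-join synopsis whose size is exponential in the number of join attributes of a relation [11]. Heddes et al. [9] avoid that cost by convolution. More recently they obtained a variance factor of $3^n$ for arbitrary join graphs and of $O(n)$ for acyclic ones [10], the latter using the recursive sketch of Ahle et al. [1]. These guarantees are still proportional to $\prod_k\mathrm{SJ}_k$.

For matrix products, sketches with spectral-norm error and size depending on the stable rank are known [6, 14]. Products of spectral norms also give the error scale of the quantum algorithm of Arad and Landau for tensor networks [4]. Backward error is a classical notion in numerical analysis [15], and Zhang and Solomonik [16] study the conditioning of tensor networks. We know of no earlier backward-error guarantee for multi-join sketches.

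**Our Contributions.** Let $1/\chi$ be the relative $\ell_2$ change in the relations that is needed to move the answer by one half of its value. We call $\chi$ the *condition number*. Our results are as follows.

- **A BACKWARD-STABLE SKETCH FOR EVERY JOIN GRAPH.** We give an unbiased estimator whose standard deviation is at most the change that an $\eta$-perturbation can cause (Theorem 3.1). It has $O(n^3/\eta^4)$ counters for acyclic queries and $(2n/\eta)^{O(\lambda)}$ in general. It needs no statistics on the data. Its components are standard, and the new step is a bound on every variance term by a perturbation of the database.

- **GUARANTEES WITHOUT THE PRODUCT OF SELF-JOIN SIZES.** For acyclic queries and constant confidence, $O(n^3\chi^4/\epsilon^2)$ counters give relative error $\epsilon$. If all stable ranks are at most $\rho$, then $O(n^3\rho^2/\epsilon^2)$ counters give error $\epsilon$ times the product of the spectral norms. Both bounds can be exponentially smaller than those of [8, 10], and both remain polynomial when $\lambda$ is bounded.

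- **LOWER BOUNDS.** Around every nonnegative database with a nonempty join, relative error $1/(10r)$ requires $\Omega(\chi^2)$ bits in one pass (Theorem 4.1). For linear sketches of real frequencies, the exponent $\Theta(\lambda)$ is necessary in the worst case (Theorem 4.2). With signed frequencies, so is the exponent 4 for acyclic queries (Theorem 4.3).

## 2. STREAMS, CONDITIONING, AND RANDOM SKETCHES

### 2.1 The Query Model

As in [8], we replicate attributes so that each occurs in exactly one equi-join condition. We also merge conditions between the same two relations into one condition on a composite attribute. All definitions refer to the rewritten query.

Its *join graph* is a simple graph with a vertex for each relation and an edge for each condition. We assume that it is connected and that $r\ge2$. Let $\lambda$ be the maximum, over pairs of vertices, of the number of edge-disjoint paths between them. Thus $\lambda=1$ for trees, $\lambda=2$ for cycles, and $\lambda$ never exceeds the second-largest degree.

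Relation $k$ is described by its frequency tensor $f_k$, which has one index for each incident edge. We write $\|\cdot\|$ for the Euclidean norm of any tensor, so $\mathrm{SJ}_k=\|f_k\|^2$. The answer is the multilinear form

$$Q(f)=\sum_x\prod_{k=1}^r f_k(x_k),$$

where $x$ assigns a value to each edge and $x_k$ is its restriction to the edges at $k$.

Updates may arrive in any order and may be deletions. A SUM query is handled by adding the summed attribute to $f_k$ in place of 1, so we allow real frequencies of either sign.

| Symbol | Description |
|---|---|
| $r,\ n$ | Numbers of relations and joins |
| $d_k$ | Degree of relation $k$ in the join graph |
| $\lambda$ | Largest number of edge-disjoint paths between two relations |
| $\omega(\eta),\ \Delta(\eta)$ | Two measures of the sensitivity of $Q$ at $f$ |
| $\chi$ | Condition number |
| $m,\ s$ | Buckets per join and counters per relation |

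**Table 1: Notation.**

### 2.2 Perturbations and the Condition Number

An *$\eta$-perturbation* of $f$ is a tuple $g$ of finitely supported real tensors with $\|g_k-f_k\|\le\eta\|f_k\|$ for all $k$. It may use attribute values that do not occur in $f$.

For a nonempty set $W$ of relations, let $Q_f[W,h]$ be the answer after $f_k$ is replaced by $h_k$ for each $k\in W$. Define

$$\omega(\eta)=\sup\{|Q(g)-Q(f)| : g\text{ is an }\eta\text{-perturbation of }f\},$$

$$\Delta(\eta)=\sup\{|Q_f[W,h]| : W\neq\emptyset,\ \|h_k\|\le\eta\|f_k\|\text{ for }k\in W\}.$$

**LEMMA 2.1.** *We have $\Delta(\eta)\le\omega(\eta)$. Moreover, every $y$ with $|y-Q(f)|<\Delta(\eta)/2$ equals $Q(g)$ for some $\eta$-perturbation $g$.*

*Proof.* Fix $W$ and $h$ as in the definition of $\Delta$. For $k\in W$, add $\sigma_kh_k$ to $f_k$, where the $\sigma_k$ are independent random signs. Let $Z$ be the resulting change in the answer. By multilinearity, $E[Z]=0$ and $E[Z\prod_k\sigma_k]=Q_f[W,h]$. Hence $E|Z|\ge|Q_f[W,h]|$, which proves the first claim.

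The positive and negative parts of $Z$ have equal means. So $Z$ takes a value at least $|Q_f[W,h]|/2$ and a value at most $-|Q_f[W,h]|/2$. All intermediate values occur on the segment between the two corresponding perturbations. ∎

Spectral norms give convenient bounds on these quantities. We let $\|g_k\|_*$ denote either of the following norms, with the same choice for all relations.

- For any join graph, fix an order of the relations. View $g_k$ as a matrix from its edges to earlier relations to its edges to later relations, and take its operator norm.
- For a tree, we may instead take the largest inner product of $g_k$ with a tensor product of unit vectors.

In both cases,

$$|Q(g)|\le\prod_k\|g_k\|_*\le\prod_k\|g_k\|. \tag{1}$$

To see this, contract the relations in the chosen order, or from the leaves to the root. Each step multiplies the Euclidean norm of the partial result by at most $\|g_k\|_*$.

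The *stable rank* of $f_k$ is $\|f_k\|^2/\|f_k\|_*^2$. If all stable ranks are at most $\rho$, then expanding $Q(g)$ around $f$ and applying (1) gives

$$\omega(\eta)\le\big((1+\eta\sqrt\rho)^r-1\big)\prod_k\|f_k\|_*,\qquad \Delta(\rho^{-1/2})\le\prod_k\|f_k\|_*. \tag{2}$$

By (1), $\omega$ is continuous. Rescaling one relation shows that $\omega(\eta)\ge\eta|Q(f)|$. When $Q(f)\ne0$, we can therefore define the *condition number* $\chi(f)=1/\eta$, where $\eta$ is the largest solution of $\omega(\eta)=|Q(f)|/2$. In particular, $\chi(f)\ge2$.

**Example 1:** Consider a chain of $t$ binary relations over domains of size $D$. At each end, attach a unary relation containing every value once. Let each binary relation be any set of pairs in which every value occurs $pD$ times in each column. Then $Q=D(pD)^t$ and

$$\prod_k\mathrm{SJ}_k/Q^2=p^{-t}.$$

The bounds of [8, 10] are thus exponential in $t$, even for $p=1/2$. On the other hand, the product of the spectral norms equals $Q$, and the stable ranks are at most $1/p$. By (2), $\chi\le4r/\sqrt p$.

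### 2.3 Count Sketches

A *count sketch* [5] with $m$ rows is a matrix $C$ whose column $a$ has one nonzero entry $\xi(a)=\pm1$, in row $b(a)$. The uniform rows $b(a)$ are pairwise independent. The uniform signs are four-wise independent and independent of the rows.

We have $E[C^TC]=I$, and for every matrix $M$,

$$E\langle C^TC-I,M\rangle^2=\frac1m\sum_{a\ne a'}(M_{aa'}^2+M_{aa'}M_{a'a})\le\frac2m\|M\|^2. \tag{3}$$

Suppose that $C$ is applied to one index of tensors $x$ and $y$. Taking $M=xy^T$ in (3) shows that, for tensors of the same shape, $\langle Cx,Cy\rangle$ has mean $\langle x,y\rangle$ and variance at most $(2/m)\|x\|^2\|y\|^2$. The case $x=y$ and Cauchy–Schwarz then give, for tensors of any shapes,

$$E\big[\|Cx\|^2\|Cy\|^2\big]\le(1+2/m)\|x\|^2\|y\|^2. \tag{4}$$

We also use the following standard expansion.

**LEMMA 2.2.** *Let $Z_1,\dots,Z_t$ be independent random vectors with means $z_i$ and covariances at most $c_iI$. Let $\Phi$ be a tensor-valued multilinear map. Write $\partial_B\Phi$ for the tensor obtained by fixing each argument $i\notin B$ to $z_i$. Then*

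$$E\|\Phi(Z_1,\dots,Z_t)\|^2\le\sum_{B\subseteq\{1,\dots,t\}}\Big(\prod_{i\in B}c_i\Big)\|\partial_B\Phi\|^2.$$

*Proof.* Expand $\Phi$ using $Z_i=z_i+(Z_i-z_i)$. Terms belonging to different sets $B$ are orthogonal in expectation. The second-moment matrix of $\bigotimes_{i\in B}(Z_i-z_i)$ is at most $(\prod_{i\in B}c_i)I$. ∎

## 3. APPROXIMATING MULTI-JOIN ANSWERS WITH STABLE SKETCHES

### 3.1 The Sketch and Its Estimator

Fix $0<\eta\le1$. Let $\theta=1$ if the join graph is a tree, and $\theta=2$ otherwise. Set

$$m=\lceil 8n\,\eta^{-2\theta}\rceil,\qquad s=\lceil32\,n\,m^\lambda\eta^{-2}\rceil.$$

The sketch has two stages, and all count sketches in it are independent.

The first stage is shared between relations. Each edge $e$ has a count sketch $C_e$ with $m$ rows. Let $\tilde f_k$ be the result of applying $C_e$ to index $e$ of $f_k$, for every edge $e$ at $k$.

The second stage is private to each relation and follows the recursive idea of [1]. The map $P_k:(\mathbb R^m)^{\otimes d_k}\to\mathbb R^s$ is a composition of $d_k$ count sketches with $s$ rows. The first acts on the first index. Each later one acts jointly on the previous output index and the next unused index.

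The synopsis of relation $k$ is $S_k=P_k\tilde f_k$, and the estimator is

$$X=Q(P_1^TS_1,\dots,P_r^TS_r).$$

Here the query is evaluated over the domain $\{1,\dots,m\}$. The tensor $\tilde f_k$ is never stored. An update evaluates $O(d_k)$ hash functions and changes one counter.

**Example 2:** Suppose that a tuple $(a,a')$ arrives in a relation with two joins. The first stage maps its values to buckets $j$ and $j'$. The second stage hashes $j$ to some $u\le s$ and then hashes $(u,j')$ to some $v\le s$. The product of the four signs is added to counter $v$.

### 3.2 Bounding the Variance

Both $X$ and $\Delta$ scale with each $f_k$, and $X=Q(f)=0$ if some $f_k$ is zero. In this subsection we therefore assume that $\|f_k\|=1$ for all $k$.

Let $F$ be a set of vertices, and let $e(F)$ be the number of edges with both ends in $F$. Let $B$ be a set of edges with no end in $F$. We form a tensor $N_{F,B}$ by deleting $F$, cutting the edges in $B$, and contracting the remaining $f_k$ along the remaining edges. It has two free indices for each edge of $B$, and one for each edge with exactly one end in $F$. An empty contraction equals 1. Note that $N_{\emptyset,\emptyset}=Q(f)$.

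**LEMMA 3.1.** *The estimator satisfies $E[X]=Q(f)$ and*

$$\mathrm{Var}(X)\le\Big(1+\frac2m\Big)^n\sum_{(F,B)\ne(\emptyset,\emptyset)}\Big(\prod_{k\in F}\frac{4d_k}{s}\Big)\,m^{e(F)}\Big(\frac2m\Big)^{|B|}\|N_{F,B}\|^2.$$

*Proof.* As the successive factors of $P_k$ are applied to $x$ and $y$, their inner product forms a martingale. By (3) and (4), its $i$th increment has variance at most $(2/s)(1+2/s)^{i-1}\|x\|^2\|y\|^2$. Summing and using $s\ge2d_k$, we find that $P_k^TP_kx$ has mean $x$ and covariance at most $(4d_k/s)\|x\|^2I$.

Condition on the first stage. The mean of $X$ is then $Q(\tilde f)$. This is the original contraction with $C_e^TC_e$ inserted on each edge, so its own mean is $Q(f)$.

Let $\tilde N_F$ be the tensor $N_{F,\emptyset}$ computed from $\tilde f$. Leaving the arguments in $F$ free in $Q(\tilde f)$ gives $\tilde N_F$ tensored with one $m\times m$ identity matrix for each edge inside $F$. By Lemma 2.2,

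$$E[X^2\mid\text{first stage}]\le\sum_F\Big(\prod_{k\in F}\frac{4d_k}{s}\|\tilde f_k\|^2\Big)m^{e(F)}\|\tilde N_F\|^2.$$

Fix $F$. If an edge $e$ has an end in $F$, then $C_e$ occurs in exactly two of the squared norms in this term, acting on one index of each. By (4), averaging over $C_e$ removes it from both at the cost of a factor $1+2/m$.

What remains is $N_{F,\emptyset}$ with $C_e^TC_e$ inserted on each contracted edge. By (3) and Lemma 2.2, its expected squared norm is at most $\sum_B(2/m)^{|B|}\|N_{F,B}\|^2$.

For $F=\emptyset$ no factor $1+2/m$ arises. The term $(\emptyset,\emptyset)$ is therefore exactly $Q(f)^2$, and subtracting it proves the bound. ∎

Bounding $\|N_{F,B}\|$ by the product of the norms would bring back the self-join sizes. The next lemma instead realizes it, on average, as the answer to the query after only a few relations have been replaced.

**LEMMA 3.2.** *If $(F,B)\ne(\emptyset,\emptyset)$, then $e(F)\le\lambda|F|$ and*

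$$\|N_{F,B}\|\le\Delta(\eta)\,\eta^{-w},\qquad\text{where } w=|F|+\theta\big(|B|+\lambda|F|-e(F)\big).$$

*Proof.* We construct a nonempty set $W$ with $|W|\le w$ and random tensors $h_k$, for $k\in W$, such that

$$E\big[Q_f[W,h]^2\big]\ge\|N_{F,B}\|^2,\qquad E\prod_{k\in W}\|h_k\|^2=1. \tag{5}$$

This suffices, because $|Q_f[W,h]|\le\Delta(\eta)\eta^{-|W|}\prod_{k\in W}\|h_k\|$. Below, $\mathbf e$ is a fixed unit basis vector. We write $\hat y$ for $y/\|y\|$, or for any unit tensor if $y=0$.

*General graphs ($\theta=2$).* Start with one region containing all vertices. While some region contains two vertices of $F$, split that region along a minimum edge cut of the join graph between them. By Menger's theorem, each split creates at most $\lambda$ crossing edges.

If $F\ne\emptyset$, each final region contains exactly one vertex of $F$. The set $K$ of crossing edges has size at most $\lambda|F|$ and contains all edges inside $F$. Put $B^+=B\cup K$, and let $W$ consist of $F$ and all ends of edges in $B^+$. Then

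$$|W|\le|F|+2|B|+2(|K|-e(F))\le w.$$

For each region $i$, let $N_i$ be the contraction of its relations outside $F$, with all edges in $B^+$ cut. The tensor $N_{F,B}$ is obtained from the $N_i$ by contracting some indices between different regions. Applying Cauchy–Schwarz one region at a time gives $\|N_{F,B}\|\le\prod_i\|N_i\|$.

For $k\in W\setminus F$, contract each index of $f_k$ belonging to $B^+$ with a vector of independent random signs. Use independent vectors everywhere, including at the two ends of an edge. Call the result $t_k$. The $t_k$ are independent, and $E\|t_k\|^2=1$.

These contractions turn each $N_i$ into a tensor $y_i$, with

$$E\prod_i\|y_i\|^2=\prod_i\|N_i\|^2.$$

Every remaining free index of $y_i$ belongs to an edge leading to the vertex of $F$ in region $i$.

For $k\in W\setminus F$, let $h_k$ be $t_k$ tensored with $\mathbf e$ on each incident edge of $B^+$. For the vertex $k\in F$ of region $i$, let $h_k$ be $\hat y_i$ tensored with $\mathbf e$ on each incident edge of $B^+$. Each edge of $B^+$ contributes $\langle\mathbf e,\mathbf e\rangle=1$ to the contraction, so the regions decouple and

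$$|Q_f[W,h]|=\prod_i\|y_i\|.$$

This also holds when $F=\emptyset$, where there is one region and $y_1$ is a scalar. Hence (5) holds.

*Trees ($\theta=\lambda=1$).* Root the tree. Let $B^+$ consist of $B$ and the edges from vertices of $F$ to their parents. Let $W$ consist of $F$ and the upper ends of edges in $B^+$. There are at most $|F|$ such parent edges, and $e(F)$ of them have their upper end in $F$. Therefore $|W|\le2|F|+|B|-e(F)=w$.

The tensor $N_{F,B}$ is a tensor product over the components left after deleting $F$ and cutting $B$. For $k\in W\setminus F$, contract $f_k$ with independent random sign vectors on the edges of $B^+$ directly below $k$. Again call the result $t_k$. Each component $c$ now gives a vector $y_c$ on its upward edge, or a scalar if it contains the root. We have $E\prod_c\|y_c\|^2=\|N_{F,B}\|^2$.

Assign a unit vector $v_e$ to each edge that lies in $B$ or touches $F$. If its lower end is in $F$, take $v_e=\mathbf e$. Otherwise its lower end is the top of a component $c$, and we take $v_e=\hat y_c$.

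For $k\in F$, put $h_k=\bigotimes_{e\ni k}v_e$. For $k\in W\setminus F$, let $h_k$ be $t_k$ tensored with $v_e$ on each edge of $B^+$ directly below $k$. Then $|Q_f[W,h]|=\prod_c\|y_c\|$, and (5) follows. ∎

### 3.3 Accuracy Guarantees

The number of counters in one copy of the sketch is

$$M(\eta)=rs=\begin{cases}O(n^3\eta^{-4})&\text{for trees,}\\ O\big(n^2(9n)^\lambda\eta^{-4\lambda-2}\big)&\text{in general.}\end{cases}$$

A copy also stores the seeds of $3n$ count sketches. Each seed has length logarithmic in $s$ and in the domain size.

**THEOREM 3.1.** *For every join graph, every real database $f$, and every $0<\eta\le1$, the estimator $X$ is unbiased and*

$$\mathrm{Var}(X)\le\Delta(\eta)^2\le\omega(\eta)^2.$$

*Consequently, for $0<\epsilon\le1$ and $0<\delta\le1/2$, each of the following guarantees can be met with probability at least $1-\delta$ by a one-pass linear sketch.*

*(a) With $O(M(\eta)\log(1/\delta))$ counters, the output equals $Q(g)$ for some $\eta$-perturbation $g$ of $f$.*

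*(b) If $Q(f)\neq0$ and $\chi(f)\le\chi$, then $O(M(1/\chi)\,\epsilon^{-2}\log(1/\delta))$ counters give relative error $\epsilon$.*

*(c) If all stable ranks are at most $\rho$, then $O(M(\rho^{-1/2})\,\epsilon^{-2}\log(1/\delta))$ counters give additive error $\epsilon\prod_k\|f_k\|_*$.*

*Proof.* Since $m\ge\eta^{-2\theta}$ and $e(F)\le\lambda|F|$,

$$m^{e(F)}\eta^{-2\theta(\lambda|F|-e(F))}\le m^{\lambda|F|}.$$

Substituting Lemma 3.2 into Lemma 3.1, and using $\sum_kd_k=2n$, gives

$$\mathrm{Var}(X)\le\Delta(\eta)^2\,e^{2n/m}\left[\exp\Big(\frac{8nm^\lambda}{s\eta^2}+\frac{2n}{m\eta^{2\theta}}\Big)-1\right]\le e^{1/4}(e^{1/2}-1)\Delta(\eta)^2\le\Delta(\eta)^2.$$

As in [3], take the median of $O(\log(1/\delta))$ averages, each over $\lceil8/\epsilon^2\rceil$ independent copies. Its error is at most $\epsilon\Delta(\eta)$ with probability at least $1-\delta$.

Part (a) follows from Lemma 2.1 with $\epsilon=1/3$. Part (b) follows from $\omega(1/\chi)\le|Q(f)|/2$. Part (c) follows from (2). ∎

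In Example 1, part (c) gives relative error $\epsilon$ with $O(t^3p^{-2}\epsilon^{-2})$ counters at constant confidence. The earlier bounds are at least $p^{-t}\epsilon^{-2}$. The classical form of guarantee is also available, since $\Delta(1)^2\le\prod_k\mathrm{SJ}_k$ by (1).

**Computing the estimate.** For a tree, we pass vectors of length $m$ from the leaves to the root. Each coordinate of an outgoing vector has the form $\langle S_k,P_ky\rangle$, where $y$ is a tensor product of $d_k$ vectors. Applying the factors of $P_k$ in turn computes it in $O(d_ksm)$ operations. Thus $X$ costs $O(nsm^2)$ operations.

For a general graph, each entry of $P_k^TS_k$ is a counter times a sign. We can sum over all $m^n$ assignments while storing only the current assignment, its product, and the running total.

## 4. LIMITS ON SKETCH SIZE

We now examine three features of Theorem 3.1(b): its dependence on the condition number, its dependence on $\lambda$, and its exponent for trees.

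### 4.1 Conditioning Matters for Every Database

The first bound applies to arbitrary one-pass algorithms. Its hard inputs are small modifications of any given database.

**THEOREM 4.1.** *Let $f$ be a nonnegative integer database with $Q(f)>0$, over any join graph, and let $\chi=\chi(f)$. There is a family of insertion-only streams with the following properties.*

*(a) Up to renaming values and scaling all multiplicities, each final database is a $(1/\chi)$-perturbation of $f$ plus some tuples in one relation $k$. These extra tuples join with nothing and have self-join size at most $\mathrm{SJ}_k$.*

*(b) Each final database has condition number at most $72r^3\chi$.*

*(c) Any one-pass algorithm that achieves relative error $1/(10r)$ with probability $2/3$ on this family uses $\Omega(\chi^2)$ bits.*

*Proof.* Write $Q=Q(f)$ and $\eta=1/\chi$. Since $f\ge0$, we have $|Q(f+h)-Q|\le Q(f+|h|)-Q$. Thus $\omega$ is determined by perturbations that only add weight. For these, the change is a polynomial in $h$ of degree at most $r$ with nonnegative coefficients. Hence

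$$\omega(c\eta)\le c^r\omega(\eta)\quad\text{for }c\ge1. \tag{6}$$

Choose rational tensors $a_j\ge0$ with $\|a_j\|\le\eta\|f_j\|$ and $Q(f+a)\ge4Q/3$. Add them to $f$ one relation at a time. At some step, adding $a_k$ to the current database $g$ raises the answer by at least $Q/(3r)$. Both answers lie in $[Q,3Q/2]$, so relative error $1/(10r)$ distinguishes them.

Take $t=\lfloor\chi^2\rfloor$ disjoint copies of the attribute values used by $f$ and $a$. Alice holds $t$ bits, and inserts copy $i$ of $a_k$ whenever bit $i$ is 1. Bob holds an index $i^*$ and then inserts copy $i^*$ of $g$. Scaling by a common denominator makes all multiplicities integers.

The final database is $g'+z$. Here $g'$ is $g$ with or without $a_k$, according to bit $i^*$. The tensor $z$ consists of Alice's other copies. It joins with nothing and satisfies $\|z\|\le\sqrt t\,\eta\|f_k\|\le\|f_k\|$. This proves (a).

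The estimate reveals bit $i^*$. The one-way communication complexity of this Index problem is $\Omega(t)$ [12], which proves (c).

For (b), normalize $\|f_j\|=1$ and put $\tau=\eta/r$. If $\|h_j\|=\tau$ for $j\in W$, then nonnegativity and (6) give

$$|Q_{g'}[W,h]|\le Q(g'+|h|)\le Q+\omega(\eta+\tau)\le3Q.$$

By scaling, for arbitrary $h$,

$$|Q_{g'}[W,h]|\le3Q\prod_{j\in W}\frac{\|h_j\|}{\tau}. \tag{7}$$

Passing from $g'$ to $g'+z$ adds one term when $k\notin W$, with $z$ in position $k$. That term vanishes unless all neighbors of $k$ are in $W$. There are two cases.

- Suppose that $k$ has two distinct neighbors $u$ and $v$. Split $z$ into its copies, each of norm at most $\eta$. Split $h_u$ and $h_v$ according to the copy containing the value they share with $k$. Apply (7) to $W\cup\{k\}$ for each copy, and sum using Cauchy–Schwarz. The term is at most $\eta/\tau=r$ times the right side of (7).

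- Suppose that $k$ has a single neighbor $u$. Contracting $h_u$ with $z$ has the same effect as contracting $(h_uz)\otimes g'_k/\|g'_k\|^2$ with $g'_k$. This replacement for $h_u$ has norm at most $\|h_u\|$, because $\|z\|\le1\le\|g'_k\|$. So the term is at most the right side of (7).

Thus (7) holds for $g'+z$ with $6r$ in place of 3. Each relation of $g'+z$ has norm at most 3. An $\eta'$-perturbation therefore changes its answer by at most

$$6rQ\big((1+3\eta'/\tau)^r-1\big).$$

For $\eta'=\eta/(72r^3)$, this is at most $Q/2\le Q(g'+z)/2$. ∎

For an acyclic query, Theorem 3.1 handles this same family with $r^{O(1)}\chi^4$ counters. Around every such database, the upper bound in counters is therefore at most the square of the lower bound in bits, up to a factor polynomial in $r$.

### 4.2 Queries with Many Parallel Paths

In the remaining bounds, a *linear sketch with $s$ counters* is a random linear map from the frequencies to $\mathbb R^s$, followed by an arbitrary decoder. We may give the decoder each relation's contribution separately, since this only helps it. Against a fixed input distribution, we may also fix the randomness of the sketch. We use Gaussian inputs, as in lower bounds for sketching matrix norms [13].

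**THEOREM 4.2.** *Suppose that two relations are connected by $\kappa\ge1$ paths whose interiors are nonempty and pairwise disjoint. Let $D\ge2\kappa$ exceed a sufficiently large absolute constant. Consider a linear sketch that achieves relative error $1/(40\kappa\ln D)$ with probability $0.9$ on all nonnegative real databases with domain size $D$ and condition number at most $16r\sqrt D$. It must have at least $\frac12(D-1)^{\kappa/2}$ counters.*

*Proof.* On path $j$, let one interior relation be a uniformly random $D\times D$ permutation matrix $\pi_j$, and let the others be identity matrices. Attributes off the paths take a single value. Relations off the paths contain a single tuple. If the two end relations hold $a$ and $b$, then

$$Q=\langle a,\Pi b\rangle,\qquad\Pi=\pi_1\otimes\dots\otimes\pi_\kappa.$$

Let $T=D^\kappa$, and let $V=(\mathbf 1^\perp)^{\otimes\kappa}$. This space is invariant under $\Pi$ and has dimension $\nu=(D-1)^\kappa\ge T/2$.

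Draw independent standard Gaussian vectors $z,z'$ in $V$ and a random sign $\sigma$. With $c=2\sqrt{\ln T}$, set

$$a=c\mathbf 1+z,\qquad b=c\mathbf 1+w,\qquad w=\Pi^T(\sigma z+z')/\sqrt2.$$

By Gaussian tail bounds, the following all hold with probability at least $0.95$:

- both $a$ and $b$ are nonnegative;
- both $\|z\|^2$ and $\|w\|^2$ lie in $[0.9\nu,1.1\nu]$;
- $|\langle z,z'\rangle|\le0.1\nu$.

On this event,

$$\sigma(Q-c^2T)\ge T/4,\qquad\|a\|\|b\|/4\le Q\le2c^2T.$$

Order the relations so that each path runs forward. The product of the operator norms is $\|a\|\|b\|$, and the stable ranks are at most $D$. By (2), the condition number is at most $16r\sqrt D$. The permitted error is less than $T/4$, so the sketch determines $\sigma$ with probability at least $0.85$.

Reveal $\Pi$ to the decoder. Its remaining information is determined by $(Az,A'w)$, where $A$ and $A'$ each have at most $s$ orthonormal rows in $V$. These two vectors are standard Gaussian, with cross-covariance $\sigma\Gamma$, where $\Gamma=A\Pi A'^T/\sqrt2$.

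The singular values of $\Gamma$ are at most $1/\sqrt2$. The Kullback–Leibler divergence from two independent standard Gaussians is therefore

$$-\tfrac12\ln\det(I-\Gamma\Gamma^T)\le\|\Gamma\|^2.$$

For an operator $H$ on $\mathbf 1^\perp$, the average $E[\pi H\pi^T]$ commutes with all permutations. It therefore equals $\mathrm{tr}(H)I/(D-1)$ on that space. Taking tensor products gives $E[\Pi H\Pi^T]=\mathrm{tr}(H)I/\nu$ for operators $H$ on $V$. Hence $E\|\Gamma\|^2\le s^2/(2\nu)$.

By Pinsker's inequality and the triangle inequality, the cases $\sigma=\pm1$ have total variation distance at most $s/\sqrt\nu$. Success probability $0.85$ requires distance at least $0.7$. ∎

Writing $\chi=16r\sqrt D$, the lower bound is $(\Omega(\chi/r))^\kappa$. For the join graph $K_{2,\lambda}$ with $\lambda\ge2$ we can take $\kappa=\lambda$. For a complete join graph on at least three relations we can take $\kappa=\lambda-1$. On these graphs, the exponent in Theorem 3.1 is optimal up to a constant factor.

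### 4.3 The Exponent for Acyclic Queries

**THEOREM 4.3.** *For every even $t\ge2$, there is a constant $c_t>0$ such that the following holds for all sufficiently large $\chi$. Consider the chain with $t$ binary relations and two unary ends. Suppose that a linear sketch determines the sign of $Q$ with probability $0.9$ on all signed real databases with domain size at most $\chi^2$ and condition number at most $\chi$. Then it has at least $c_t\chi^{4-4/t}$ counters.*

*Proof.* In this proof, $\lesssim$ hides factors depending only on $t$.

*The inputs.* Let $G_1,\dots,G_t$ be independent $D\times D$ matrices with independent $N(0,1/D)$ entries. Let $u_0$ be a fixed unit vector, and put $u_i=G_iu_{i-1}/\|G_iu_{i-1}\|$. The relations are $u_0,G_1,\dots,G_t$, and

$$y=\sigma u_t+\zeta,$$

where $\sigma$ is a random sign and $\zeta\sim N(0,I/D)$. Then

$$Q=\langle y,u_t\rangle\prod_i\|G_iu_{i-1}\|.$$

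With probability tending to 1 as $D$ grows, all $G_i$ have operator norm at most 3, all $\|G_iu_{i-1}\|$ are at least $1/2$, $\|y\|\le3$, and $\sigma\langle y,u_t\rangle\ge1/2$. On this event, $\sigma Q\ge2^{-t-1}$, and (2) shows that the condition number is $\lesssim\sqrt D$.

Choose $D$ to be a sufficiently small multiple of $\chi^2$, depending on $t$. The sketch then determines $\sigma$ with probability at least $0.85$. We show that this is impossible for small $s$, by coupling the two cases so that their sketches usually agree.

*The coupling.* Let $\mathcal P_i$ be the orthogonal projection, on the space of matrices, onto the span of the measurements of $G_i$. Its rank is at most $s$. Define a seminorm by

$$|v|_i^2=\frac1D\sum_{a=1}^D\|\mathcal P_i(\mathbf e_av^T)\|^2.$$

This quadratic form has trace at most $s/D$. Put $\gamma=s/D^2$.

We construct matrices $G'_i$ and unit vectors $u'_i$ obeying the same recursion, starting from $u'_0=-u_0$. Let $d_i=u_i-u'_i$.

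At step $i$, abbreviate $u=u_{i-1}$, $u'=u'_{i-1}$, and $d=d_{i-1}$. Choose an orthogonal matrix $R$ with $Ru'=u$. If $\|d\|\ge1$, use the reflection in $d^\perp$. Otherwise use the rotation in the plane of $u$ and $u'$, or the identity if $d=0$. In each case, $J=R-I$ has operator norm at most $2\|d\|$ and satisfies

$$J^TJ\preceq4dd^T+\|d\|^2(u+u')(u+u')^T. \tag{8}$$

Using fresh independent matrices $H,Z$ with independent $N(0,1/D)$ entries, set

$$G_i=\mathcal P_iH+(I-\mathcal P_i)Z,\qquad G'_i=\mathcal P_iH+(I-\mathcal P_i)(ZR).$$

Given the past, each has the required Gaussian distribution, and their sketches are equal. Since $Zu=ZRu'$, the difference $w_i=G_iu-G'_iu'$ is

$$w_i=(\mathcal P_iH)d-(\mathcal P_iZ)d+\big(\mathcal P_i(ZJ)\big)u'.$$

*Contraction.* Given the past, $w_i$ is centered. In any unit direction, its three terms have standard deviations at most $\|d\|/\sqrt D$, $\|d\|/\sqrt D$, and $2\|d\|/\sqrt D$. Its covariance is therefore at most $16\|d\|^2I/D$. It follows that

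$$E\|w_i\|^2\lesssim\|d\|^2,\qquad E|w_i|_{i+1}^2\lesssim\gamma\|d\|^2. \tag{9}$$

Here and below, statements involving $|\cdot|_{i+1}$ are for $1\le i<t$.

Also, $E\|(\mathcal P_iH)d\|^2=|d|_i^2$, and $E\|\mathcal P_i(ZJ)\|^2$ is the sum of $|v|_i^2$ over the rows $v$ of $J$. By (8),

$$E\|w_i\|^2\lesssim|d|_i^2+\|d\|^2\big(|u|_i^2+|u'|_i^2\big). \tag{10}$$

Finally, for $i\ge1$, each of $u_i$ and $u'_i$ is uniform on the sphere. Hence

$$E|u_i|_{i+1}^2\le\gamma,\qquad E|u'_i|_{i+1}^2\le\gamma. \tag{11}$$

By Markov's inequality and a union bound, with probability at least $0.98$ all of (9)–(11) hold without expectations, up to factors depending on $t$, and all $\|G_iu_{i-1}\|$ are at least $1/2$. Work on this event.

The identity

$$d_i=\frac{w_i+\big(\|G'_iu'_{i-1}\|-\|G_iu_{i-1}\|\big)u'_i}{\|G_iu_{i-1}\|}$$

gives $\|d_i\|\le4\|w_i\|\lesssim\|d_{i-1}\|$. It also gives

$$|d_i|_{i+1}\le2|w_i|_{i+1}+2\|w_i\|\,|u'_i|_{i+1}\lesssim\sqrt\gamma\,\|d_{i-1}\|.$$

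Applying (10) at step $i+1$ now yields $\|d_{i+1}\|\lesssim\sqrt\gamma\,\|d_{i-1}\|$. Since $t$ is even, $\|d_t\|\lesssim\gamma^{t/4}$.

*Conclusion.* The database $(u_0,G,u_t+\zeta)$ has the distribution for $\sigma=1$. The database $(u_0,G',u'_t+\zeta')$, with $\zeta'\sim N(0,I/D)$, has the distribution for $\sigma=-1$. Given the matrices, their last relations can be coupled to differ with probability at most $\sqrt D\,\|d_t\|$.

If $\gamma$ is at most a sufficiently small multiple of $D^{-2/t}$, the two sketches thus agree with probability at least $0.9$. This contradicts success probability $0.85$. Therefore $s\gtrsim D^{2-2/t}\gtrsim\chi^{4-4/t}$. ∎

Since $t$ is arbitrary, no bound of the form $C(n)\chi^{4-c}$ with fixed $c>0$ holds for all acyclic queries in this model.

## 5. CONCLUSIONS

We showed that multi-join sketches can be made backward stable. For acyclic queries, and more generally for bounded $\lambda$, the space needed for relative error is polynomial in the number of joins and in the condition number. This can be exponentially less than bounds based on the product of self-join sizes. A polynomial dependence on the condition number is necessary around every nonnegative database with a nonempty join, at relative error $1/(10r)$. For linear sketches, many parallel paths force an exponential dependence on their number.

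Two gaps remain. The upper bound counts edge-disjoint paths, while Theorem 4.2 counts paths with disjoint interiors, so the exponent is not determined for every individual graph. Theorem 4.3 uses signed frequencies, and the best exponent for nonnegative acyclic joins may be smaller than 4.
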